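# The Price of a High-Cardinality Confounder in Causal Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal bandit algorithms share data across interventions, often on the grounds that every confounder is observed. A non-manipulable confounder may, however, take so many values that few of them recur. We determine what observing it is worth in that case. Suppose that a variable $Z$ directly influences every non-root variable of a known causal graph and is revealed after each action. Let $K$ be the number of possibly optimal interventions and $d_T$ the expected number of distinct values of $Z$ in $T$ rounds. For every distribution of $Z$ and every horizon, we bound the minimax regret above and below in terms of

$$\sqrt T+\min\{d_T,\sqrt{Kd_T}\}.$$

Under a condition on the state spaces, the bounds match up to logarithms and factors polynomial in the number of possibly optimal intervention sets and the size of the model at one value of $Z$. On an explicit family of graphs they match up to logarithms alone. There, if $Z$ is uniform on $k\ge K$ values, the graph is useless for $k$ rounds, the regret stays near $\sqrt{Kk}$ until round $Kk$, and it grows as $\sqrt T$ afterwards. The upper bound is attained by an elimination algorithm that applies to every graph without latent confounders. We also show that independent Dirichlet priors hide this cost. Under them, Thompson Sampling has a Bayesian regret bound that does not depend on $Z$ and is logarithmic in $K$.

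## 1 Introduction

A learner facing $K$ unrelated actions must try each of them, and its worst-case regret after $T\ge K$ rounds has order $\sqrt{KT}$ [1]. In a causal bandit [8], the actions are interventions on one system. Each round yields samples from several conditional probability tables (CPTs), and these samples can be recombined to evaluate interventions that were never played. The regret can then be far smaller than $\sqrt{KT}$.

Lee and Bareinboim [9, 10] identify the interventions that can be optimal when some variables are non-manipulable. Their method projects those variables out, as if they were hidden. Elahi, Kocaoglu and Ghasemi [3] use this projection only to list the actions. For learning, they rely on the non-manipulable variables being observed after every round. They place independent Dirichlet priors on the CPT rows. Without contexts, they bound the Bayesian regret of Thompson Sampling and exact Information-Directed Sampling by $\sqrt{KT\log K/2}$, and they leave bounds that reflect data sharing to future work.

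Their model allows arbitrary finite state spaces, and genetic characteristics are among their examples of non-manipulable variables. Yet samples from two CPTs that depend on a confounder $Z$ can be recombined only if they carry the same value of $Z$. This leads to our question:

*When does an observed confounder stop behaving like a hidden one, and how much regret is incurred before then?*

Earlier work covers the extremes. Lu et al. [12] remove the dependence on $K$ when the distribution of the reward's parents is known under every action. Liu, Attias and Roy [11] show that no such gain is possible when that distribution is unknown and unrestricted. For unknown tables with $D$ rows in total, bounds for factored MDPs [16], and for latent MDPs whose context is revealed in hindsight [7, 23], have order at least $\sqrt{DT}$. They therefore pay multiplicatively for the number of values of $Z$.

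The closest upper bounds are those of Yabe et al. [21], for simple regret in causal bandits, and Chen, Pacchiano and Paschalidis [2], for evaluating several policies in an MDP. Their leading terms depend on the overlap between actions, but they are designed for long horizons. The first algorithm discards rows of estimated probability below a threshold of order at least $D^6/T$. The second has a preliminary phase whose cost is polynomial in the number of states.

In the other direction, Krishnamurthy, Li and Sekhari [6] show that good overlap does not make policy search tractable on exponentially large state spaces. Offline, the difficulty of adjusting for high-dimensional covariates goes back to Robins and Ritov [18]; see [22] for discrete covariates. We are not aware of a result that gives the optimal regret between these extremes.

Our contributions are as follows.

- We give an algorithm for every graph on $n$ variables with regret $\widetilde O\big(n\sqrt{\kappa T}+n\min\{D_T,\sqrt{KD_T}\}\big)$. Here $\kappa$ measures overlap and $D_T\le D$ counts the rows reachable in $T$ rounds. Table size enters additively, and only through its square root once it exceeds $K$.
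- We prove a corresponding lower bound for every graph with a global confounder and every distribution of that confounder, even if the distribution is known. For $k$ equally likely values, the unstructured rate persists for order $k$ rounds, well beyond the first repetition at round $\sqrt k$.
- We show that the Thompson Sampling algorithm of [3] has Bayesian regret $O\big(\sqrt{\mathbb E[\kappa]\,T\log T\log K}\big)$ under every independent Dirichlet prior. Parameter independence, adopted in [3] for tractability, is therefore also a strong statistical assumption.

## 2 Preliminaries

Let $\mathcal G$ be a known directed acyclic graph on $V_1,\dots,V_n$, listed in topological order, with binary reward $Y=V_n$. There are no latent confounders. Each variable has finitely many values, and at least two. We write $\Omega(\mathbf S)$ for the set of joint values of $\mathbf S$, with $|\Omega(\emptyset)|=1$. Some variables other than $Y$ are manipulable. The action set $\mathcal A$ consists of $K\ge2$ hard interventions on sets of manipulable variables.

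In round $t$ the learner chooses $A_t\in\mathcal A$ and then observes all variables. We omit the pre-action contexts of [3]; conditioning on such a context leaves a problem of the present form. For CPTs $\theta$, let $\mu_\theta(a)$ be the mean reward of $a$. The regret at horizon $T\ge2$ is

$$\mathrm{Reg}_T(\theta)=\mathbb E\sum_{t=1}^T\Big(\max_{a\in\mathcal A}\mu_\theta(a)-\mu_\theta(A_t)\Big).$$

The action set of [3] consists of all $do(\mathbf S=\mathbf s)$ for which $\mathbf S$ is a possibly optimal minimal intervention set (POMIS). We call it the *POMIS action set*. We need only one property of these sets, which follows from their minimality [9, 10]: every member of a POMIS has a directed path to $Y$ containing no other member.

A *row* $u$ is a variable $V_i$ together with a value of its parents, and $\theta_u$ is the corresponding distribution of $V_i$. A round *uses* $u$ if $V_i$ is not intervened on and its parents take that value. Let $P_a(u)$ be the probability of this event under $a$. Define

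$$P^\star(u)=\max_{a\in\mathcal A}P_a(u),\qquad \kappa=\sum_uP^\star(u),\qquad D_T=\sum_u\min\{1,TP^\star(u)\}.$$

The quantity $\kappa\ge1$ is the coverability coefficient of [20], summed over variables. The quantity $D_T$ is nondecreasing in $T$ and is at most the number $D$ of rows.

A *partial table* $\psi$ assigns to each row a nonnegative vector of sum at most one. Substituting $\psi$ into the truncated factorization for $a$ gives a sub-probability measure, and $P_a^\psi f$ denotes the integral of $f$ against it. For a row $u$ of $V_i$, let $P_a^\psi(u)$ be the mass of its parent value under the first $i-1$ factors, or zero if $a$ intervenes on $V_i$.

Throughout, $c$ and $C$ are positive absolute constants, and

$$F_K(x)=\min\{x,\sqrt{Kx}\},\qquad \ell=\log(4KT^2).$$

## 3 Global Confounders in Causal Bandits

**Definition 1 (Global confounder).** A non-manipulable root $Z$ is a *global confounder* if it is a parent of every non-root variable.

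The running example of [3], with edges $Z\to X$, $Z\to Y$ and $X\to Y$, is of this kind. In general, $Z$ represents a patient type on which every downstream mechanism may depend. Let $p$ be its distribution, and set

$$Q=\sum_{i=1}^n\big|\Omega(pa(V_i)\setminus\{Z\})\big|,\qquad d_T=\sum_z\min\{1,Tp_z\}.$$

Thus $Q$ is the number of rows for one value of $Z$. It can be exponentially smaller than $K$, which is when data sharing matters most. The expected number of distinct values of $Z$ in $T$ rounds lies between $(1-1/e)d_T$ and $d_T$.

A row with $Z=z$ has $P^\star(u)\le p_z$, each root has one row, and $d_T\ge1$. Hence

$$\kappa\le Q,\qquad D_T\le Q\,d_T. \tag{1}$$

We study the minimax regret

$$\mathcal R_T(p)=\inf_{\text{algorithms}}\ \sup_{\theta:\,Z\sim p}\mathrm{Reg}_T(\theta),$$

where the algorithm may depend on $p$. By continuity, restricting the supremum to strictly positive tables for the other variables does not change it.

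## 4 Elimination Algorithm for Causal Bandits

Empirical CPTs can evaluate the outcomes of an intervention that use only previously sampled rows. After $M$ rounds, the remaining outcomes have probability $e\lesssim D_M/M$ for a typical action. Ignoring them causes a bias of at most $e$. Estimating their contribution directly, from the $M/K$ plays of that action, causes an error of about $\sqrt{Ke/M}$. The smaller of the two errors is at most about $F_K(D_M)/M$.

This split into covered and uncovered outcomes is used by Rajaraman et al. [17] in imitation learning. To keep the first part unbiased, we estimate each CPT from its own sample, in the spirit of cross-fitting [14].

> **Procedure Evaluate$(U,M)$**, for a nonempty $U\subseteq\mathcal A$.
>
> 1. Play $n+1$ blocks of $M$ rounds, drawing each action independently and uniformly from $U$.
> 2. For each row $u$ of $V_i$, let $N_u$ be the number of rounds of block $i$ that use $u$. Let $\hat\theta_u$ be the empirical distribution of $V_i$ in those rounds, with $\hat\theta_u=0$ if $N_u=0$.
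> 3. Say that a round *escapes* if it uses a row with $N_u=0$. For $a\in U$, compute
> $$\hat\gamma_a=\frac{|U|}{M}\sum_{t\in\text{block }n+1}Y_t\,\mathbb 1\{A_t=a,\ t\text{ escapes}\},\qquad \hat e_a=1-P_a^{\hat\theta}1,$$
> $$\hat\Sigma_a=\sum_{u:N_u>0}\frac{P_a^{\hat\theta}(u)^2}{N_u},\qquad r_a=\sqrt{\ell\,(\hat\Sigma_a+1/M)}.$$
> 4. With $b=\ell|U|/M$ and $\phi(x)=\min\{x,2\sqrt{bx}\}$, return
> $$\hat\mu_a=P_a^{\hat\theta}Y+\hat\gamma_a\,\mathbb 1\{\hat e_a+r_a>4b\},\qquad w_a=r_a+\phi(\hat e_a+r_a).$$

**Lemma 1 (Validity of the intervals).** With probability at least $1-4K(n+1)Me^{-\ell}$, we have $|\hat\mu_a-\mu_\theta(a)|\le w_a$ for all $a\in U$.

**Lemma 2 (Average width).** For every $U$ and $M$,

$$\mathbb E\Big[\frac1{|U|}\sum_{a\in U}w_a\Big]\le\frac{4\sqrt\ell}{M}\Big(\sqrt{n\kappa M}+F_K(D_M)\Big).$$

Uniform sampling may leave some intervals wide. However, the widths are observable, and half of them are at most twice their average. We keep that half and repeat the procedure on the other half. Algorithm 1 combines this with successive elimination [4].

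> **Algorithm 1: Elimination for causal bandits with non-manipulable variables**
>
> Set $\mathcal A_0=\mathcal A$. For epochs $j=0,1,\dots$, until $T$ rounds have been played:
>
> 1. Set $U=\mathcal A_j$.
> 2. While $U\ne\emptyset$, run Evaluate$(U,2^j)$, store $(\hat\mu_a,w_a)$ for the $\lceil|U|/2\rceil$ actions of smallest width, and remove them from $U$.
> 3. Set $\mathcal A_{j+1}=\{a\in\mathcal A_j:\hat\mu_a+w_a\ge\max_{a'\in\mathcal A_j}(\hat\mu_{a'}-w_{a'})\}$.

**Theorem 1.** For every graph, action set and $\theta$, Algorithm 1 satisfies

$$\mathrm{Reg}_T(\theta)\le Cn\,\ell^{7/2}\Big(\sqrt{\kappa T}+\min\{D_T,\sqrt{KD_T}\}\Big).$$

The theorem does not require a global confounder, and the algorithm does not need to know $\kappa$ or $D_T$. It does perform exact inference for each surviving action, and we make no claim about its running time.

## 5 Regret Lower Bound for Causal Bandits

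The lower bound comes from the values of $Z$ that are rare at some horizon $\tau\le T$. Define

$$\underline d_T=\max_{\tau\in\{1,\dots,T\}}\ \tau\sum_{z:\,p_z\le1/\tau}p_z .$$

This is within a factor $O(\log T)$ of $d_T$ (Appendix A.6). If $p$ is uniform on $k$ values, both equal $\min\{T,k\}$.

**Theorem 2.** Let $\mathcal G$ have a global confounder. Let $\mathbf S$ be a nonempty POMIS, let $K_{\mathbf S}=|\Omega(\mathbf S)|$, and let $\mathcal A$ be any action set containing every $do(\mathbf S=\mathbf s)$. Suppose that each non-root variable outside $\mathbf S\cup\{Y\}$ has at least $2m$ values, for an integer $m\ge1$. Then, for every $p$ and $T$,

$$\mathcal R_T(p)\ \ge\ \max\Big\{c\sqrt T,\ \ \frac{e^{-n/\sqrt m}}{900}\,F_{K_{\mathbf S}}(\underline d_T)\Big\}.$$

The obstacle in the proof is that many values of $Z$ recur within the horizon. If the intermediate mechanisms encoded the best action, as in a combination lock, a few recurrences could reveal it.

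We instead let the intermediate variables compute a random hash and a random sign of the action, independently for each value of $Z$. The distribution of these mechanisms does not depend on the best action. The best action is the one whose sign agrees with a hidden sign in the reward table at every rare value of $Z$. The hash ensures that a few rounds with the same value of $Z$ can be recombined into only a few actions.

Theorems 1 and 2 together answer our question.

**Corollary 1 (Minimax regret).** Let $\mathcal G$ have a global confounder and $\nu$ POMISs, and let $\mathcal A$ be the POMIS action set. If each non-root variable other than $Y$ has at least $2n^2$ values, then for every $p$ and $T$,

$$\frac{c}{\sqrt\nu\,\log T}\ \le\ \frac{\mathcal R_T(p)}{\sqrt T+\min\{d_T,\sqrt{Kd_T}\}}\ \le\ Cn\,Q\,\ell^{7/2}.$$

For arbitrary state spaces, the same holds with $ce^{-n}$ in place of $c$.

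When the manipulable variables are roots, $\nu=1$. The corollary is informative when $Q$ and $\nu$ are small compared with $K$.

## 6 Thompson Sampling under Parameter Independence

Thompson Sampling, as in Algorithm 1 of [3], draws CPTs from the posterior and plays their best action. Under the priors of [3], it does not pay the second term of Theorem 1.

**Theorem 3.** Suppose that the rows are independent under the prior, and that each is either known or Dirichlet distributed. For every graph and action set, Thompson Sampling satisfies

$$\mathbb E[\mathrm{Reg}_T(\theta)]\le\sqrt{\tfrac12\,\mathbb E[\kappa]\,T\,(1+\log T)\log K}.$$

With a global confounder, $\mathbb E[\kappa]\le Q$, however many values $Z$ has.

The proof uses the posterior-sampling decomposition of Russo and Van Roy [19]. It also follows Osband and Van Roy [15] in letting the errors of independent Dirichlet rows cancel. The prior in the proof of Theorem 2 is independent across values of $Z$, but it couples the rows belonging to one value, and this prevents the cancellation.

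## 7 Examples

Consider binary manipulable roots $X_1,\dots,X_L$ and non-manipulable variables $W_1,\dots,W_L$, with edges

$$X_i\to W_i,\qquad W_1\to W_2\to\dots\to W_L\to Y,\qquad Z\to W_i,\qquad Z\to Y.$$

Here $n=2L+2$, and we give each $W_i$ exactly $2n^2$ values. Then $\nu=1$, $K=2^L$ and $Q=O(L^3)$. Corollary 1 therefore determines the minimax regret up to powers of $\log(KT)$, which we suppress in the first two examples.

**Uniform confounder.** If $Z$ is uniform on $k\ge K$ values, there are four regimes.

| Horizon | Minimax regret |
|---|---|
| $T\le K$ | $T$ |
| $K\le T\le k$ | $\sqrt{KT}$ |
| $k\le T\le Kk$ | $\sqrt{Kk}$ |
| $Kk\le T$ | $\sqrt T$ |

In the first two, the graph and the side observations give no advantage over an ordinary bandit. In the third, the total regret is nearly constant over a range of horizons of ratio $K$. If $k\gg K$, it is also much smaller than the number of unknown parameters. At $k=K$ and $T=K^2$, the earlier bounds $\sqrt{KT}$ and $\sqrt{DT}$ both give $T^{3/4}$, while the true rate is $\sqrt T$.

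**Power-law confounder.** Let $p_z\propto z^{-1/\beta}$ on at least $T$ values, with $0<\beta<1$ fixed. Then $d_T\asymp T^\beta$, and the regret is

$$\sqrt T+\min\{T^\beta,\sqrt K\,T^{\beta/2}\}.$$

There is a threshold at the tail $z^{-2}$. For $\beta\le1/2$, the rate is $\sqrt T$ at every horizon. For $\beta>1/2$, that rate is reached only at $T=K^{1/(1-\beta)}$.

**The role of the prior.** Take $Z$ uniform and $T=k=K$. Under the prior constructed for Theorem 2, every algorithm has Bayesian regret $\Omega(T)$. Under every independent Dirichlet prior on the same graph, Thompson Sampling has Bayesian regret $O(\sqrt T\log^{5/2}T)$.

## 8 Conclusion

The cost of an observed global confounder is governed by the number of its distinct values that appear within the horizon. Up to the factors in Corollary 1, it equals the regret of an unstructured $K$-armed bandit played for one round per distinct value. A single algorithm attains this rate without knowing the confounder's distribution, and a Bayesian analysis with independent Dirichlet rows does not detect it. The exact dependence on $Q$ and $\nu$ for a given graph remains open, as does a full characterization for confounders that influence only part of the graph.

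## A Supplementary Material

### A.1 A Telescoping Identity

We use the following form of the simulation lemma [5]. Subscripts $<i$ and $>i$ denote the tables of the variables before and after $V_i$.

**Lemma 3.** Let $\psi,\varphi$ be partial tables, and let $f$ take values in a convex subset $\mathcal B$ of a Euclidean space with $0\in\mathcal B$. Then

$$P_a^\psi f-P_a^\varphi f=\sum_uP_a^\psi(u)\sum_x\big(\psi_u(x)-\varphi_u(x)\big)\,g_u(x),$$

where $g_u(x)\in\mathcal B$. For a row $u$ of $V_i$, the function $g_u$ depends on the tables only through $\psi_{<i}$ and $\varphi_{>i}$.

*Proof.* Replace the tables of $\varphi$ by those of $\psi$ in the order $i=1,\dots,n$. Step $i$ changes nothing if $a$ intervenes on $V_i$. Otherwise, group its change by the parent value of $V_i$.

This gives the stated terms, with $g_u(x)$ defined as follows. Draw $V_{<i}$ from the factors $\psi_{<i}$ under $a$, restricted to the parent value of $u$ and normalized. Set $V_i=x$, and integrate $f$ against the factors $\varphi_{>i}$ under $a$. The result combines values of $f$ with nonnegative weights of sum at most one, so it lies in $\mathcal B$. If $P_a^\psi(u)=0$, take $g_u=0$. ∎

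### A.2 Proof of Lemma 1

Condition on all the counts $N=(N_u)$. Different variables use independent blocks. Within block $i$, given the actions and parent values, the non-intervened values of $V_i$ are independent draws from their rows. Hence the $\hat\theta_u$ with $N_u>0$ are independent empirical distributions of $N_u$ draws from $\theta_u$.

Let $\theta_u^\circ=\theta_u\mathbb 1\{N_u>0\}$. For a fresh round under $a$, let $e_a$ be the probability of escaping, and let $\gamma_a$ be the probability of escaping with $Y=1$. Then

$$\mu_\theta(a)=P_a^{\theta^\circ}Y+\gamma_a,\qquad 0\le\gamma_a\le e_a=1-P_a^{\theta^\circ}1.$$

**The covered part.** Fix $f\in\{Y,1\}$ and put $G=P_a^{\hat\theta}f-P_a^{\theta^\circ}f$. Apply Lemma 3 with $\psi=\hat\theta$, $\varphi=\theta^\circ$ and $\mathcal B=[0,1]$. Given $\hat\theta_{<i}$, the terms for $V_i$ form a sum of independent centered variables. Row $u$ contributes $N_u$ of them, each with range at most $P_a^{\hat\theta}(u)/N_u$. Applying Hoeffding's lemma successively for $i=n,\dots,1$ gives

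$$\mathbb E\exp\big(\lambda G-\lambda^2\hat\Sigma_a/8\big)\le1\qquad(\lambda\in\mathbb R).$$

For each fixed $\omega>0$, it follows that

$$\mathbb P\big(|G|>\sqrt{\ell\omega/2},\ \hat\Sigma_a\le\omega\big)\le2e^{-\ell}.$$

Since $\hat\Sigma_a\le n$, a union bound over $\omega\in\{1/M,2/M,\dots,n\}$ gives $|G|\le r_a$ except with probability $2nMe^{-\ell}$. When this holds for $f=1$, we have $\gamma_a\le\bar e_a:=\hat e_a+r_a$.

**The escaping part.** Given the first $n$ blocks, $M\hat\gamma_a/|U|$ is binomial with parameters $M$ and $\gamma_a/|U|$. By Bernstein's inequality, except with probability $2e^{-\ell}$,

$$|\hat\gamma_a-\gamma_a|\le\sqrt{2b\gamma_a}+2b/3.$$

If $\bar e_a>4b$, this is at most $(\sqrt2+1/3)\sqrt{b\bar e_a}\le\phi(\bar e_a)$. If $\bar e_a\le4b$, the estimator omits $\hat\gamma_a$, and the resulting error is $\gamma_a\le\bar e_a=\phi(\bar e_a)$.

In both cases $|\hat\mu_a-\mu_\theta(a)|\le w_a$. The total failure probability is at most $K(4nM+2)e^{-\ell}$. ∎

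### A.3 Proof of Lemma 2

Let $\bar P(u)$ be the average of $P_a(u)$ over $a\in U$, so that $N_u\sim\mathrm{Bin}(M,\bar P(u))$. Write $\mathrm{avg}$ for averages over $a\in U$.

**Step 1: The variance term.** Put $\Sigma_a=\sum_{u:N_u>0}P_a(u)^2/N_u$. Condition on $N$, and fix a variable $V_i$ on which $a$ does not intervene.

Apply Lemma 3 to the network $V_1,\dots,V_{i-1}$, now with $\psi=\theta^\circ$ and $\varphi=\hat\theta$. Take $f$ to be the standard basis vector indexed by the parent value of $V_i$, and take $\mathcal B$ to be the Euclidean unit ball. The left side of the identity is the vector of differences $P_a^{\theta^\circ}(u)-P_a^{\hat\theta}(u)$ over the rows $u$ of $V_i$.

On the right side, the term of a row $u'$ depends only on $\hat\theta_{u'}$ and the estimated tables of later variables. It has mean zero given all estimated rows other than $u'$. The terms are therefore centered and pairwise orthogonal. The term of $u'$ vanishes if $N_{u'}=0$, and otherwise has second moment at most $P_a(u')^2/N_{u'}$. Consequently,

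$$\mathbb E\big[P_a^{\hat\theta}(u)\mid N\big]=P_a^{\theta^\circ}(u)\le P_a(u),\qquad \sum_{u\text{ of }V_i}\mathrm{Var}\big(P_a^{\hat\theta}(u)\mid N\big)\le\Sigma_a .$$

The variance is zero for $i=1$. Using $1/N_u\le1$ in the variance terms, we obtain $\mathbb E[\hat\Sigma_a\mid N]\le n\Sigma_a$.

For a row with $\bar P(u)>0$,

$$\mathbb E\,\frac{\mathbb 1\{N_u>0\}}{N_u}\le\mathbb E\,\frac2{N_u+1}\le\frac{2}{M\bar P(u)},\qquad \mathrm{avg}\,P_a(u)^2\le P^\star(u)\bar P(u).$$

Thus $\mathbb E\,\mathrm{avg}\,\hat\Sigma_a\le2n\kappa/M$. By Jensen's inequality, $\mathbb E\,\mathrm{avg}\,r_a\le\sqrt{3\ell n\kappa/M}$.

**Step 2: The escape term.** The truncated factorization is multilinear in the tables, which are independent given $N$. Hence $\mathbb E[\hat e_a\mid N]=e_a\le\sum_uP_a(u)\mathbb 1\{N_u=0\}$, and

$$\mathbb E\,\mathrm{avg}\,\hat e_a\le\sum_u\bar P(u)\big(1-\bar P(u)\big)^M\le\sum_u\min\{P^\star(u),1/M\}=\frac{D_M}M.$$

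**Step 3: The width.** The function $\phi$ is concave, nondecreasing and 1-Lipschitz. So $w_a\le2r_a+\phi(\hat e_a)$, and

$$\mathbb E\,\mathrm{avg}\,w_a\le2\sqrt{3\ell n\kappa/M}+\phi(D_M/M).$$

Finally, $\phi(D_M/M)\le2\sqrt\ell\,F_K(D_M)/M$. ∎

### A.4 Proof of Theorem 1

An epoch makes at most $H=1+\lfloor\log_2K\rfloor$ calls to Evaluate. Each call uses fresh rounds, so Lemmas 1 and 2 apply conditionally on the past.

By Lemma 1, a call fails with probability at most $4Ke^{-\ell}$ times its length. Therefore all calls completed within the horizon succeed, except with probability $4KTe^{-\ell}=1/T$. Failure contributes at most 1 to the regret.

Let $\bar w_j$ be the largest width stored in epoch $j$, continuing the algorithm past $T$ if needed to define it. In each call, at least half the widths are as large as the largest stored one. That width is thus at most twice the average, and Lemma 2 gives

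$$\mathbb E\,\bar w_j\le\frac{8H\sqrt\ell}{2^j}\Big(\sqrt{n\kappa2^j}+F_K(D_{2^j})\Big).$$

When all intervals are valid, an optimal action is never eliminated, and every action in $\mathcal A_{j+1}$ has gap at most $4\bar w_j$. Epoch $j+1$ has at most $(n+1)H2^{j+1}$ rounds, and it starts within the horizon only if $(n+1)2^j\le T$. Epoch 0 has at most $(n+1)H$ rounds. Summing over the epochs,

$$\mathrm{Reg}_T(\theta)\le1+(n+1)H+64(n+1)H^2\sqrt\ell\,\Big(4\sqrt{\kappa T}+F_K(D_T)\log_2T\Big).$$

Both $H$ and $\log_2T$ are $O(\ell)$. ∎

### A.5 Proof of Theorem 2

For the first bound, take a path from a member of $\mathbf S$ to $Y$ that contains no other member. Let the path deterministically transmit a nonconstant binary function of its first variable. Let the mean of $Y$ depend only on the bit it receives, and make all variables constant except $Z$ and the later variables of the path. Every action then selects one of two Bernoulli arms, both arms are available, and there is no other information. The minimax regret of this problem is at least $c\sqrt T$ [1].

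For the second bound, choose $\tau$ attaining $\underline d_T$. Call $z$ *rare* if $p_z\le1/\tau$, and let $q$ be the total probability of the rare values, so that $\tau q=\underline d_T\ge1$. Set

$$\rho=e^{2+n/\sqrt m},\qquad T_0=\lceil\tau/\rho\rceil\le T,\qquad \epsilon=\frac1{12}\min\Big\{1,\sqrt{\frac{K_{\mathbf S}}{\rho T_0q}}\Big\}.$$

It suffices to bound the regret of the first $T_0$ rounds from below.

**Step 1: The instances.** Delete the edges entering $\mathbf S$. Every member of $\mathbf S$ still reaches $Y$. Let each other vertex that reaches $Y$, and each member of $\mathbf S$, choose a successor on a shortest path to $Y$. Following successors from $\mathbf S$ gives a tree directed toward $Y$ whose leaves are exactly $\mathbf S$. Let $\mathbf I$ be its set of non-leaf vertices, including $Y$. They are non-roots of $\mathcal G$, hence children of $Z$.

All variables outside $\mathbf I\cup\{Z\}$ are constant unless intervened on. For $V\in\mathbf I\setminus\{Y\}$, identify $2m$ values of $V$ with pairs consisting of a *label* in $\{1,\dots,m\}$ and a *sign* in $\{\pm1\}$. Any other value can arise only by intervention, and is read as $(1,+1)$.

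The *input* of $V\in\mathbf I$ lists the values of its tree parents in $\mathbf S$ and the labels of its tree parents in $\mathbf I$. For every $z$, every $V\in\mathbf I$ and every input, draw an *entry* consisting of a uniform label and a uniform sign, all independently. Entries of $Y$ have only a sign.

Unless intervened on, $V$ *reads* the entry for the current $z$ and its current input. Its label is the label of that entry. Its sign is the sign of the entry times the signs of its tree parents in $\mathbf I$. At $Y$, this rule defines a sign $B$. The reward is Bernoulli with mean

$$\tfrac12+\epsilon\,\sigma_zB\quad\text{if $z$ is rare},\qquad \tfrac12\quad\text{otherwise},$$

where $\sigma_z\in\{\pm1\}$. Every choice of the entries and the $\sigma_z$ defines CPTs on $\mathcal G$.

Let $E_z(\mathbf s)$ be the set of entries read under $do(\mathbf S=\mathbf s)$ when $Z=z$. It contains one entry for each $V\in\mathbf I$ and depends only on the labels. Let $\chi_z(\mathbf s)$ be the product of the signs of these entries. Because we use a tree, this is the value of $B$ under $do(\mathbf S=\mathbf s)$.

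Under the prior $\mathbb P_{\mathbf s}$, set $\sigma_z=\chi_z(\mathbf s)$ for every rare $z$. Under the reference prior $\mathbb P_0$, draw the $\sigma_z$ independently and uniformly. We also reveal $B_t$ to the learner, which can only help it. The history then determines the content of every entry that has been read.

**Step 2: The cost of a wrong action.** Say that an action *matches* $\mathbf s$ if it intervenes on no member of $\mathbf I$ and results in $\mathbf S=\mathbf s$. An action matches at most one $\mathbf s$.

Under $\mathbb P_{\mathbf s}$, the action $do(\mathbf S=\mathbf s)$ has the largest possible mean, $1/2+\epsilon q$. The expected regret of round $t$ is therefore

$$\epsilon\,\mathbb E_{\mathbf s}\big[\mathbb 1\{Z_t\text{ rare}\}\,(1-\chi_{Z_t}(\mathbf s)B_t)\big],$$

and the integrand is nonnegative.

Suppose that $Z_t=z$ has not occurred before and that $A_t$ does not match $\mathbf s$. The entries for $z$ still have their prior distribution. Some entry of $E_z(\mathbf s)$ is not read in this round, because either a member of $\mathbf I$ is intervened on or a member of $\mathbf I$ receives a different value from $\mathbf S$. Given the labels, the sign of that entry is uniform and independent of all other factors of $\chi_z(\mathbf s)B_t$. This product thus has mean zero.

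The value $Z_t$ is independent of $A_t$. For $t\le T_0$, it is rare and has occurred before with probability at most $\sum_{z\text{ rare}}(T_0-1)p_z^2\le q/\rho$. Hence the expected regret of round $t$ is at least

$$\epsilon q\,\big(1-\mathbb P_{\mathbf s}(A_t\text{ matches }\mathbf s)-1/\rho\big). \tag{2}$$

**Step 3: The likelihood ratio.** Let $\mathcal F$ be the history after $T_0$ rounds, and let $J_z$ be the number of these rounds with $Z_t=z$. Say that $\mathbf s$ is *exposed* at $z$ if every entry of $E_z(\mathbf s)$ has been read, possibly in different rounds. This event is determined by $\mathcal F$: one evaluates the tree from its leaves and checks whether an unread entry is needed.

The likelihood of $\mathcal F$ fixes the entries that were read, does not involve the others, and factors over the $\sigma_z$. Under $\mathbb P_0$ and given $\mathcal F$, the unread entries and the $\sigma_z$ are therefore mutually independent, and the unread entries remain uniform. With $\eta=\operatorname{artanh}(2\epsilon)$, Bayes' rule gives

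$$\mathbb E_0[\sigma_z\mid\mathcal F]=\tanh\Big(\eta\sum_{t\le T_0:\,Z_t=z}B_t(2Y_t-1)\Big).$$

For rare $z$, put $x_{z,\mathbf s}=\mathbb E_0[\sigma_z\chi_z(\mathbf s)\mid\mathcal F]$. If $\mathbf s$ is not exposed at $z$, then $\chi_z(\mathbf s)$ contains an unread uniform sign. Thus

$$\mathbb E_0\,x_{z,\mathbf s}=0,\qquad |x_{z,\mathbf s}|\le\tanh(\eta J_z)\,\mathbb 1\{\mathbf s\text{ exposed at }z\}.$$

On the joint space of parameters and histories, $\mathbb P_{\mathbf s}$ has density $\prod_{z\text{ rare}}(1+\sigma_z\chi_z(\mathbf s))$ with respect to $\mathbb P_0$. By conditional independence across $z$, its density on $\mathcal F$ is $\prod_{z\text{ rare}}(1+x_{z,\mathbf s})$.

Let $\mathrm{KL}_{\mathbf s}$ denote $\mathrm{KL}(\mathbb P_0\|\mathbb P_{\mathbf s})$ restricted to $\mathcal F$. The inequality $-\log(1+x)\le-x+x^2/(1+x)$ yields

$$\mathrm{KL}_{\mathbf s}\le\sum_{z\text{ rare}}\mathbb E_0\,\frac{x_{z,\mathbf s}^2}{1-|x_{z,\mathbf s}|}.$$

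For $y\ge0$, we have $\tanh^2y/(1-\tanh y)\le y^2e^{2y}$. Also $\eta\le1/2$, $\eta^2\le6\epsilon^2$ and $J_z^2\le e^{J_z}$. If $G_z$ denotes the number of values $\mathbf s$ exposed at $z$, we conclude that

$$\sum_{\mathbf s}\mathrm{KL}_{\mathbf s}\le6\epsilon^2\sum_{z\text{ rare}}\mathbb E_0\big[G_z\,e^{2J_z}\big]. \tag{3}$$

**Step 4: Few actions are exposed.** Under $\mathbb P_0$ we may generate labels on demand. For each pair $(z,V)$, prepare an independent sequence of uniform labels, independent of $Z_1,Z_2,\dots$. Give its $r$th term to the $r$th distinct entry of $(z,V)$ that is read. At most $J_z$ terms are used.

Fix $z$, and let $\Lambda_V$ be the largest multiplicity of a label among the first $J_z$ terms. Given $J_z\ge1$, the $\Lambda_V$ are independent. Moreover, $(\Lambda_V-1)^2$ is at most the number of ordered pairs of distinct positions with equal labels, whose mean is at most $J_z^2/m$. Hence $\mathbb E_0[\Lambda_V\mid J_z]\le1+J_z/\sqrt m$.

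An exposed $\mathbf s$ is determined by $E_z(\mathbf s)$, so we count these sets, starting at $Y$. There are at most $J_z$ choices of a read entry at $Y$. The entry chosen at a vertex fixes the label of each of its tree parents $V\in\mathbf I$, which leaves at most $\Lambda_V$ choices at $V$. Therefore

$$G_z\le J_z\prod_{V\in\mathbf I\setminus\{Y\}}\Lambda_V,\qquad \mathbb E_0[G_z\mid J_z]\le J_z\,e^{nJ_z/\sqrt m}.$$

For rare $z$, we have $J_z\sim\mathrm{Bin}(T_0,p_z)$ and $(T_0-1)p_z\rho\le1$. Thus

$$\mathbb E\big[J_z\rho^{J_z}\big]=T_0p_z\rho\,\big(1+p_z(\rho-1)\big)^{T_0-1}\le e\,\rho T_0p_z .$$

Substituting into (3) gives

$$\sum_{\mathbf s}\mathrm{KL}_{\mathbf s}\le6e\,\epsilon^2\rho T_0q\le K_{\mathbf S}/8.$$

**Step 5: Final bound.** We average over $\mathbf s$ as in [1]. Since $K_{\mathbf S}\ge2$, the inequalities of Pinsker and Jensen give, for $t\le T_0$,

$$\frac1{K_{\mathbf S}}\sum_{\mathbf s}\mathbb P_{\mathbf s}(A_t\text{ matches }\mathbf s)\le\frac1{K_{\mathbf S}}+\sqrt{\frac1{2K_{\mathbf S}}\sum_{\mathbf s}\mathrm{KL}_{\mathbf s}}\le\frac34 .$$

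We have $1/4-1/\rho\ge1/10$. By (2), the Bayesian regret under the uniform mixture of the $\mathbb P_{\mathbf s}$ is at least

$$\frac{\epsilon qT_0}{10}=\frac{F_{K_{\mathbf S}}(\rho T_0q)}{120\rho}\ge\frac{e^{-n/\sqrt m}}{900}\,F_{K_{\mathbf S}}(\underline d_T).$$

The worst-case regret is at least this average. ∎

### A.6 Proof of Corollary 1

The upper bound follows from Theorem 1, inequality (1), and $F_K(Qx)\le QF_K(x)$.

For the lower bound, we first compare $d_T$ with $\underline d_T$. Clearly $\underline d_T\le d_T$. Values with $p_z\le1/T$ contribute at most $\underline d_T$ to $d_T$. Every other $p_z$ lies in an interval $(2^{-i-1},2^{-i}]$ with $1\le2^i<T$. The number of values in this interval is at most $2^{i+1}\sum_{z:p_z\le2^{-i}}p_z\le2\underline d_T$. Hence

$$d_T\le\big(1+2\lceil\log_2T\rceil\big)\,\underline d_T .$$

Some POMIS has $K_{\mathbf S}\ge\max\{2,K/\nu\}$, and then $F_{K_{\mathbf S}}\ge F_K/\sqrt\nu$. Apply Theorem 2 to this POMIS with $m=n^2$, or with $m=1$ for arbitrary state spaces. ∎

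### A.7 Proof of Theorem 3

Let $\mathbb E_t$ denote expectation given the history before round $t$. Let $N_u(t)$ be the number of earlier rounds that used $u$, and let $\bar\theta=\mathbb E_t\theta$. The rows remain independent under the posterior. By multilinearity,

$$\mathbb E_t\,\mu_\theta(a)=\mu_{\bar\theta}(a),\qquad \mathbb E_t\,P_a(u)=P_a^{\bar\theta}(u).$$

**Step 1: Posterior concentration.** Marchal and Arbel [13] prove that $X\sim\mathrm{Beta}(\alpha,\beta)$ satisfies

$$\mathbb E\,e^{\lambda(X-\mathbb EX)}\le\exp\frac{\lambda^2}{8(\alpha+\beta+1)}\qquad(\lambda\in\mathbb R).$$

The function $g\mapsto\mathbb E_t\exp(\lambda\langle\theta_u-\bar\theta_u,g\rangle)$ is convex, so its maximum over the unit cube is attained at a vertex. At a vertex, $\langle\theta_u,g\rangle$ is constant or Beta distributed with parameter sum at least $N_u(t)$. The function is therefore at most $\exp\big(\lambda^2/(8(N_u(t)+1))\big)$ on the cube.

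Apply Lemma 3 with $\psi=\bar\theta$, $\varphi=\theta$ and $f=Y$. The terms for $V_i$ do not depend on $\theta_{<i}$. Integrating out the tables in the order $i=1,\dots,n$ gives

$$\mathbb E_t\,e^{\lambda(\mu_\theta(a)-\mu_{\bar\theta}(a))}\le e^{\lambda^2\omega_t(a)/8},\qquad \omega_t(a)=\sum_u\frac{P_a^{\bar\theta}(u)^2}{N_u(t)+1}.$$

**Step 2: The regret of one round.** Let $A^\star$ be the optimal action, with ties broken by a fixed rule. For $\lambda>0$, Jensen's inequality and summation over the $K$ actions give

$$\mathbb E_t\Big[\lambda\big(\mu_\theta(A^\star)-\mu_{\bar\theta}(A^\star)\big)-\frac{\lambda^2}8\,\omega_t(A^\star)\Big]\le\log K .$$

Given the history, $A_t$ has the same distribution as $A^\star$ and is independent of $\theta$. Hence

$$\mathbb E_t\big[\mu_\theta(A^\star)-\mu_\theta(A_t)\big]\le\frac{\log K}\lambda+\frac\lambda8\,\mathbb E_t\,\omega_t(A_t).$$

**Step 3: Summation.** By Jensen's inequality, $P_a^{\bar\theta}(u)^2\le\mathbb E_t[P^\star(u)P_a(u)]$. Given $\theta$, the history and $A_t$, round $t$ uses $u$ with probability $P_{A_t}(u)$. Therefore

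$$\mathbb E\sum_{t=1}^T\omega_t(A_t)\le\mathbb E\sum_uP^\star(u)\sum_{t=1}^T\frac{\mathbb 1\{t\text{ uses }u\}}{N_u(t)+1}\le\mathbb E[\kappa]\,(1+\log T).$$

The Bayesian regret is thus at most $T\log K/\lambda+\lambda\,\mathbb E[\kappa](1+\log T)/8$. Minimizing over $\lambda$ completes the proof. ∎
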